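# Kalman Filtering under One-bit Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study state estimation in a linear Gaussian system whose sensors may send only one bit per measurement. Since the sign-of-innovations filter of 2006, the error in this problem has been described by a Riccati recursion in which each bit counts as a fraction $2/\pi$ of a full measurement. That description rests on a Gaussian approximation, and it has been open whether any one-bit protocol obeys such a recursion. We show that no protocol does with the fraction $2/\pi$, and that a simple filter does with the fraction $1/9$. The guarantee is a matrix inequality that holds in every dimension, at every time and at every noise level, including for unstable and time-varying systems. The filter is an online Newton step that accumulates a global lower bound on the curvature of each bit's loss, and it costs as much as the Kalman filter. As a consequence, fixed-length codes attain every achievable LQG cost within $3.5$ bits per state dimension of the directed-information lower bound.

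## 1. Introduction

In sensor networks and networked control, measurements reach the estimator through a digital link that carries a fixed, and often very small, number of bits per sample. The standard model is

$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=c_t^\top x_t+v_t. \tag{1}
$$

Here $x_t\in\mathbb R^d$, the coefficients are deterministic and known, and $x_1\sim N(0,P_1)$, $w_t\sim N(0,W_t)$ and $v_t\sim N(0,\sigma_t^2)$ are independent. In round $t$ a sensor observes $y_t$ and broadcasts one of $M$ messages. It knows the earlier messages and shares a source of public randomness with the estimator. It does not know the earlier measurements, which may have been taken by other sensors. The estimate $\hat x_t^+$ and the input $u_t$ are computed from the messages sent so far and the public randomness.

For $\alpha\in[0,1]$, consider the *modified Riccati recursion*

$$
P_t^+=P_t-\alpha\,\frac{P_tc_tc_t^\top P_t}{c_t^\top P_tc_t+\sigma_t^2},\qquad P_{t+1}=A_tP_t^+A_t^\top+W_t, \tag{2}
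$$

and write $P_t(\alpha)$, $P_t^+(\alpha)$ for its solution. When $\alpha=1$, this is the error covariance of the Kalman filter. Ribeiro et al. (2006) let the sensor send the sign of its innovation, approximated the predictive distribution by a Gaussian, and obtained (2) with $\alpha=2/\pi$. The recursion became the usual performance formula for quantized filtering, but the filter it came from can diverge while (2) stays bounded (Sukhavasi and Hassibi, 2009). This leaves the following question. *Is there a universal constant $\alpha>0$ such that every system (1) has a one-bit protocol with*

$$
\mathrm E\big[(x_t-\hat x_t^+)(x_t-\hat x_t^+)^\top\big]\preceq P_t^+(\alpha)\quad\text{for all }t\,? \tag{3}
$$

Two features make the question difficult. Gaussian noise eventually overloads any quantizer of fixed range, so the range must adapt, and in high dimension it must adapt separately in different directions. In addition, the exact posterior depends on the entire history and has no finite description.

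Our main contribution is a recursive filter that satisfies (3) with $\alpha=1/9$, together with a proof that no protocol satisfies it with $\alpha=2/\pi$. The filter parallels an idea that Zhang et al. (2015) introduced for bandits with one-bit feedback. If an online Newton step accumulates a uniform lower bound on the curvature of the loss, then its iterate and its matrix form a valid confidence region, and the history can be discarded. Their curvature bound requires a bounded domain. On an unbounded domain, positive curvature for one value of a bit forces negative curvature for the other. We design a bit whose negative curvature is much smaller than its positive curvature, and let the matrix move in both directions. With $M$ messages, the same method gives $\alpha=1-O(M^{-2})$. This determines the fixed-length rate needed for a given linear quadratic Gaussian (LQG) cost up to a constant number of bits per dimension.

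## 2. Related Work

### 2.1 Filtering with Quantized Innovations

The sign-of-innovations filter was extended to several bits by Msechu et al. (2008) and You et al. (2008), who derive (2) under the same Gaussian approximation. Leong et al. (2013) use high-rate approximations instead. Sukhavasi and Hassibi (2009, 2013) give examples of divergence, describe the exact posterior, and approximate it with particles. We know of no earlier proof of (3) for any fixed number of bits.

For unstable systems, divergence of the sign filter is easy to see. Let $d=1$ and $A_t=a$ with $1<a^2<(1-2/\pi)^{-1}$, and keep the other coefficients constant. Then (2) is bounded, and so are the corrections that the filter makes. Its error divided by $a^t$ is thus a Gaussian variable, with variance bounded away from zero, plus a uniformly bounded term. The mean square error therefore grows like $a^{2t}$.

### 2.2 Control over a Finite-rate Channel

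The smallest rate that permits stabilization is well understood (Nair and Evans, 2004; Kostina et al., 2022). The schemes that attain it enlarge the range of the quantizer after an overload, as in Brockett and Liberzon (2000). For a prescribed LQG cost, directed information gives a computable lower bound on the rate (Tanaka et al., 2018; Kostina and Hassibi, 2019). *Variable-length* codes come within a constant number of bits per dimension of this bound, or closer, in expected length (Silva et al., 2011; Tanaka et al., 2016; Kostina and Hassibi, 2019).

These works leave the *fixed-length* case open. For that case, Khina et al. (2017) construct greedily optimal quantizers for scalar systems by tracking a log-concave posterior. Keeler and Yüksel (2023) prove convergence to the unquantized cost as the rate tends to infinity, under noise assumptions weaker than ours. Neither gives a gap to the lower bound that is uniform over systems and cost levels.

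### 2.3 Confidence Regions from Online Newton Step

For a fixed parameter observed through logistic bits, Zhang et al. (2015) modify the online Newton step (Hazan et al., 2007). Up to a step size and a projection, their update reads, in our notation,

$$
Z^+=Z+\beta\,cc^\top,\qquad \hat x^+=\hat x-(Z^+)^{-1}\nabla f(\hat x). \tag{4}
$$

Here $f$ is the negative log-likelihood of the current bit, and $\beta>0$ satisfies $\nabla^2f\succeq\beta cc^\top$ on a ball known to contain the parameter. They prove that the parameter stays in an ellipsoid with center $\hat x$ and shape $Z$. Later work treats other link functions and heavy tails (Zhang et al., 2025; Wang et al., 2025). These results concern a fixed, bounded parameter, whereas the state in (1) moves and is unbounded.

### 2.4 Randomized Triggers and Log-concavity

We borrow four tools. Han et al. (2015) use a Gaussian-shaped random trigger to keep a posterior exactly Gaussian; their sensor transmits a real number when the trigger fires. Wilson (2000) constructs a random grid whose rounding error is exactly Gaussian, and Hegazy et al. (2024) use it for compression. The closure properties of strongly log-concave laws go back to Prékopa (1973) and Brascamp and Lieb (1976). Finally, Sinopoli et al. (2004) use concavity of the Riccati map to average over random packet losses.

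## 3. Online Newton Filter (ONF)

This section gives the filter, its guarantees, and some remarks on implementation.

### 3.1 The Algorithm

Write $\|x\|_Z^2=x^\top Zx$. We assume $P_1\succ0$, $c_t\ne0$ and $A_tA_t^\top+W_t\succ0$. Noiseless measurements, $\sigma_t=0$, are allowed.

A *quantizer* turns an input $z\in\mathbb R$ into a message, using fresh randomness. From the message and the public randomness, the receiver computes a *flag* $J$ in a finite set and a reconstruction $\hat z$. Each flag value $j$ comes with a constant $D_j>0$, called its *residual*.

Our one-bit quantizer draws independent public variables $m\sim N(0,8)$ and $\eta\sim\mathrm{Exp}(1)$. The sensor reports whether its input lies in a random interval around $m$:

$$
J=\mathbf 1\{(z-m)^2\le2\eta\},\qquad \hat z=\frac{Jm}{2},\qquad D_1=\frac12,\quad D_0=\frac{18}{17}. \tag{5}
$$

A quantizer with more messages is constructed in Section 4.5.

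> **Algorithm 1: Online Newton Filter**
>
> Set $\hat x_1=0$ and $S_1=P_1$. For $t=1,2,\ldots$:
>
> 1. Compute $s_t=(c_t^\top S_tc_t+\sigma_t^2)^{1/2}$ and $k_t=S_tc_t/s_t$.
> 2. The sensor quantizes $z_t=(y_t-c_t^\top\hat x_t)/s_t$, and everyone obtains $(J_t,\hat z_t)$.
> 3. Set $\hat x_t^+=\hat x_t+k_t\hat z_t$ and $S_t^+=S_t-(1-D_{J_t})k_tk_t^\top$.
> 4. Set $\hat x_{t+1}=A_t\hat x_t^++B_tu_t$ and $S_{t+1}=A_tS_t^+A_t^\top+W_t$.

Since $k_tk_t^\top\preceq S_t$, we have $S_t^+\succeq\min(1,D_{J_t})S_t$, so all these matrices are positive definite.

With the quantizer (5), Step 3 is exactly the Newton step (4) for $Z=S^{-1}$, as the Sherman–Morrison formula shows. We drop the index $t$.

- When $J=1$, the negative log-likelihood given $m$ is, up to a constant, $f(x)=\frac\beta2(c^\top(x-\hat x)-sm)^2$ with $\beta=1/(s^2+\sigma^2)$.
- When $J=0$, we take the likelihood averaged over $m$. Its negative logarithm $f$ satisfies $\nabla f(\hat x)=0$ and $\nabla^2f\succeq\beta cc^\top$ on all of $\mathbb R^d$, with $\beta=-1/(18s^2-\sigma^2)$.

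A negative value cannot be avoided. If the likelihood of one outcome is strongly log-concave on the line, then the likelihood of the other tends to $1$ at both ends and is not log-concave. The negative curvature also enlarges the region in the direction where an overload may have occurred, so no separate rule for adapting the range is needed.

### 3.2 Theoretical Guarantees

Let $e_t=x_t-\hat x_t$ and $e_t^+=x_t-\hat x_t^+$. The first result says that the matrix carried by the filter is a valid bound on its error.

**Theorem 1.** *Run Algorithm 1, using in each round either (5) or a quantizer from Section 4.5. For every $t$,*

$$
\mathrm E\big[e_t^+(e_t^+)^\top\mid J_1,\ldots,J_t\big]\preceq S_t^+.
$$

*Moreover, with probability at least $1-\delta$,*

$$
\|e_t^+\|^2_{(S_t^+)^{-1}}\le 2d\ln2+4\ln\frac{2t^2}{\delta}\quad\text{for all }t\ge1.
$$

Averaging over the flags answers the question of Section 1.

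**Theorem 2.** *With one bit per measurement, Algorithm 1 satisfies (3) with $\alpha=1/9$. With $M\ge12$ messages per measurement, it satisfies (3) with $\alpha=1-121/M^2$.*

The order $M^{-2}$ is optimal, because the Gaussian rate-distortion bound forces $1-\alpha\ge M^{-2}$ already for a single noiseless measurement. When no single measurement is too informative, Theorem 2 gives a direct comparison with the Kalman filter, which no protocol can outperform.

**Corollary 3.** *Let $q_t=c_t^\top P_t(1)c_t$, and suppose $q_t/(q_t+\sigma_t^2)\le\ell<1/9$ for all $t$. Then the one-bit filter satisfies*

$$
\mathrm E\big[e_t^+(e_t^+)^\top\big]\preceq\frac{9(1-\ell)}{1-9\ell}\,P_t^+(1)\quad\text{for all }t.
$$

In contrast, the constant predicted by the Gaussian approximation is not achievable, even for a stable scalar system.

**Theorem 4.** *Let $d=1$, $P_1=W_t=c_t=1$, $\sigma_t=B_t=0$ and $A_t=a$, where $a>0$ is sufficiently small. No one-bit protocol satisfies (3) with $\alpha=2/\pi$ at both $t=1$ and $t=2$. This holds even if the sensor remembers all its measurements.*

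We now turn to control. Let $A,B,W$ be constant, with $(A,B)$ stabilizable and $W\succ0$. An encoder observes the state and sends one of $M$ messages per step to the controller. Given $Q,H\succ0$, the cost is

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E\big[\|x_t\|_Q^2+\|u_t\|_H^2\big].
$$

Let $R(\gamma)$ be the infimum of $\log_2M$ over protocols with cost at most $\gamma$, with public randomness allowed. Let $\Lambda\succ0$ solve the control Riccati equation $\Lambda=Q+A^\top\Lambda A-\Theta$, where

$$
\Xi=H+B^\top\Lambda B,\qquad L=\Xi^{-1}B^\top\Lambda A,\qquad \Theta=L^\top\Xi L.
$$

Without quantization, the optimal cost is $\gamma_0=\operatorname{tr}(\Lambda W)$. The directed-information bound (Tanaka et al., 2018) is

$$
I(\gamma)=\inf\big\{\rho(P):\ 0\prec P\preceq APA^\top+W,\ \operatorname{tr}(\Theta P)\le\gamma-\gamma_0\big\}, \tag{6}
$$

where $\rho(P)=\frac12\log_2\big(\det(APA^\top+W)/\det P\big)$.

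**Theorem 5.** *For every such system and every $\gamma>\gamma_0$,*

$$
I(\gamma)\le R(\gamma)\le\min\big\{I(\gamma)+3.5\,d,\ \ 12.5\,I(\gamma)+1\big\}.
$$

The lower bound is known, and the contribution is the upper bound. It is attained by scalar quantizers applied to separate linear functionals of the state, so these functionals may be observed by different sensors.

### 3.3 Implementation Issues

**Computation.** Steps 1–3 take $O(d^2)$ operations, and Step 4 is the usual Kalman prediction. Only $\hat x_t$ and $S_t$ are stored. Besides the public randomness, a sensor needs just the two numbers $c_t^\top\hat x_t$ and $s_t$.

**Public randomness.** All guarantees average over the public randomness. In particular, Theorem 1 conditions on the flags but not on the variables $m$ in (5). For a fixed horizon and a fixed quadratic criterion, some realization of the randomness does at least as well as the average, which gives a deterministic protocol.

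## 4. Analysis

We prove the theorems here. Corollary 3 and the lower bound in Theorem 5 are proved in the appendix.

### 4.1 Proof of Theorem 1

The error is not Gaussian, but we show that it stays in a class of laws that behave like Gaussians. For $S\succeq0$, write $X\in\mathcal G(S)$ if the law of $X$ has an *even, log-concave* density $h$ with respect to $N(0,S)$. Such a function $h$ attains its maximum at the origin.

**Lemma 6.** *Let $X\in\mathcal G(S)$ take values in $\mathbb R^n$.*

*(a) If $X'\in\mathcal G(S')$ is independent of $X$, then $(X,X')\in\mathcal G(\operatorname{diag}(S,S'))$.*

*(b) For every matrix $C$ with $n$ columns, $CX\in\mathcal G(CSC^\top)$.*

*(c) $\mathrm E[XX^\top]\preceq S$. If $S\succ0$, then $\mathrm E\exp(\|X\|_{S^{-1}}^2/4)\le2^{n/2}$.*

Call a quantizer *regular* if, on the input $z\sim N(0,1)$ and for every flag value $j$,

$$
(z,\hat z)\in\mathcal G(\Sigma_j)\ \text{ given }J=j,\qquad\text{for some }\Sigma_j\text{ with }(1,-1)\,\Sigma_j\,(1,-1)^\top=D_j.
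$$

Say that it has *distortion at most $D$* if $\mathrm E[D_J]\le D$ for every input $z\in\mathcal G(1)$.

Regularity refers only to a Gaussian input. The next lemma shows that it suffices for all inputs in the class, and this is what replaces the Gaussian approximation.

**Lemma 7.** *Suppose that*

$$
(e,z)\in\mathcal G(\Omega),\qquad \Omega=\begin{pmatrix}S&k\\k^\top&1\end{pmatrix},
$$

*and apply a regular quantizer to $z$. Given $J=j$, we have $e-k\hat z\in\mathcal G\big(S-(1-D_j)kk^\top\big)$.*

The last two lemmas supply the quantizers.

**Lemma 8.** *The one-bit quantizer (5) is regular and has distortion at most $8/9$.*

**Lemma 9.** *For every $D\in(0,1]$, there is a regular quantizer with distortion at most $D$ and at most $11/\sqrt D$ messages.*

We now prove Theorem 1. Let $\mathcal J_t=(J_1,\ldots,J_t)$. It takes finitely many values and determines $S_t^+$ and $S_{t+1}$. We show by induction that

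$$
e_t\in\mathcal G(S_t)\ \text{ given }\mathcal J_{t-1},\qquad e_t^+\in\mathcal G(S_t^+)\ \text{ given }\mathcal J_t. \tag{7}
$$

The first statement holds for $t=1$. Assume it for some $t$, and condition on a value of $\mathcal J_{t-1}$. The noise $v_t$ is independent of $(e_t,\mathcal J_{t-1})$, and $z_t=(c_t^\top e_t+v_t)/s_t$. By Lemma 6(a,b),

$$
(e_t,z_t)\in\mathcal G\begin{pmatrix}S_t&k_t\\k_t^\top&1\end{pmatrix}\quad\text{and}\quad z_t\in\mathcal G(1)\qquad\text{given }\mathcal J_{t-1}. \tag{8}
$$

The quantizer uses fresh randomness and $e_t^+=e_t-k_t\hat z_t$, so Lemma 7 gives the second statement in (7). The input $u_t$ cancels in the error, leaving $e_{t+1}=A_te_t^++w_t$. Since $w_t$ is independent of $(e_t^+,\mathcal J_t)$, Lemma 6(a,b) completes the induction.

Both claims now follow from Lemma 6(c). For the second, Markov's inequality bounds the failure probability in round $t$ by $\delta/(2t^2)$, and these numbers sum to less than $\delta$. ∎

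### 4.2 Proof of Lemma 6

We use Prékopa's theorem, stated in Appendix C. Let $G\sim N(0,S)$, and let $h$ be the density of the law of $X$ with respect to that of $G$.

(a) The product $h(x)h'(x')$ is even and log-concave.

(b) By Gaussian regression, $G=KCG+G'$ for some matrix $K$, where $G'$ is a centered Gaussian vector independent of $CG$. The law of $CX$ therefore has density $\bar h(y)=\mathrm E\,h(Ky+G')$ with respect to the law of $CG$. This function is log-concave by Prékopa's theorem. It is even because $h$ is even and $G'$ is symmetric.

(c) For the same reasons, $y\mapsto\mathrm E\,h(G+y)$ is even and log-concave. It is thus at most its value at the origin, which is $1$. Hence for every $\theta\in\mathbb R^n$,

$$
\mathrm E\,e^{\theta^\top X}=e^{\theta^\top S\theta/2}\,\mathrm E\,h(G+S\theta)\le e^{\theta^\top S\theta/2}.
$$

Since $\mathrm EX=0$, a second-order expansion at $\theta=0$ gives the covariance bound. Averaging the inequality over $\theta\sim N(0,S^{-1}/2)$ gives the exponential bound. ∎

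### 4.3 Proof of Lemma 7

Let $h$ be the density of $(e,z)$ with respect to $N(0,\Omega)$. Let $\mathbb Q$ describe the experiment in which $(e,z)\sim N(0,\Omega)$ and the same quantizer is applied to $z$. The true law of $(e,z,J,\hat z)$ then has density $h(e,z)$ with respect to $\mathbb Q$.

Put $g=e-kz$. Under $\mathbb Q$, this vector has law $N(0,S-kk^\top)$ and is independent of $(z,J,\hat z)$. By regularity and Lemma 6(a), under $\mathbb Q(\cdot\mid J=j)$,

$$
(g,z,\hat z)\in\mathcal G\big(\operatorname{diag}(S-kk^\top,\Sigma_j)\big). \tag{9}
$$

The true conditional law is obtained by multiplying by $h(g+kz,z)$ and normalizing. This factor is even and log-concave in $(g,z,\hat z)$, so (9) also holds under the true conditional law.

Finally, $e-k\hat z=g+k(z-\hat z)$. By Lemma 6(b), this vector is in $\mathcal G(S-kk^\top+D_jkk^\top)$. ∎

### 4.4 Proof of Lemma 8

From (5),

$$
\Pr[J=1\mid z,m]=e^{-(z-m)^2/2},\qquad \Pr[J=1\mid z]=\tfrac13e^{-z^2/18}.
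$$

Let $z\sim N(0,1)$. Given $J=1$, the density of $(z,m)$ is proportional to

$$
\exp\Big(-\frac{z^2}2-\frac{m^2}{16}-\frac{(z-m)^2}2\Big)=\exp\Big(-\Big(z-\frac m2\Big)^2-\frac{5m^2}{16}\Big).
$$

So $(z,\hat z)$ is a centered Gaussian vector, and $z-\hat z$ has variance $1/2=D_1$.

Given $J=0$, we have $\hat z=0$, and the likelihood is $p_0(z)=1-\frac13e^{-z^2/18}\ge\frac23$. Since $p_0''(z)=\frac1{27}(1-z^2/9)e^{-z^2/18}\le\frac1{27}$,

$$
(\ln p_0)''\le\frac{p_0''}{p_0}\le\frac1{18}.
$$

Thus $p_0(z)e^{-z^2/36}$ is even and log-concave. The conditional density of $z$ is proportional to this function times $e^{-17z^2/36}$. Regularity follows, with $\Sigma_0=\operatorname{diag}(18/17,0)$.

Now let $z\in\mathcal G(1)$ be arbitrary. Since $\mathrm Ez^2\le1$, we have $\Pr[J=1]\ge\frac13(1-\frac1{18})=\frac{17}{54}$. Therefore

$$
\mathrm E[D_J]\le\frac{18}{17}-\frac{17}{54}\Big(\frac{18}{17}-\frac12\Big)=\frac{18}{17}-\frac{19}{108}<\frac89.\qquad∎
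$$

### 4.5 Proof of Lemma 9

The quantizer first selects a range at random and then rounds within that range. Let $\tau_j^2=\frac58\,16^{j-1}D$, and let $n$ be the least positive integer with $\tau_{n+1}^2\ge2$.

**The flag.** Draw $\eta\sim\mathrm{Exp}(1)$, and set

$$
\xi=z^2/4+\eta,\qquad J=\min\{\lfloor\xi/4\rfloor+1,\ n+1\}.
$$

If $J=n+1$, put $\hat z=0$, with residual $D_{n+1}=2$. If $J=j\le n$, then $|z|<4\sqrt j$. In this case we round $z$ as follows, with residual $D_j=\tau_j^2$.

**The rounding.** This step is the construction of Wilson (2000). For $r\in(0,1)$, let $b(r)=\sqrt{2\ln(1/r)}$, and let $K_r=(-b(1-r),b(r)]$, an interval of length $\Delta(r)=b(r)+b(1-r)$. Pinsker's inequality gives $\ln(1/r)\ge2(1-r)^2$, so $b(r)\ge2(1-r)$ and $\Delta(r)\ge2$.

For every $x$, the set $\{r:x\in K_r\}$ has measure $e^{-x^2/2}$. Hence $\Delta(r)/\sqrt{2\pi}$ is a probability density. If $r$ is drawn from it, a uniform point of $K_r$ is standard normal.

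Draw such an $r$ and an independent $U\sim\mathrm{Unif}[0,1)$, both public. Let $\hat z$ be the unique point of the grid $\tau_j\Delta(r)(\mathbb Z+U)$ that lies in $z+\tau_jK_r$. Given $(z,J,r)$, the variable $(\hat z-z)/\tau_j$ is uniform on $K_r$. Consequently, given $J=j$, the error $\hat z-z$ has law $N(0,\tau_j^2)$ and is independent of $z$.

**Regularity.** For $z\sim N(0,1)$, the density of $(z,\xi)$ is proportional to

$$
e^{-z^2/4}\cdot e^{-\xi}\,\mathbf 1\{\xi\ge z^2/4\}.
$$

The second factor is jointly log-concave and even in $z$. The event $J=j$ restricts $\xi$ to an interval. Integrating over that interval and applying Prékopa's theorem shows that $z\in\mathcal G(2)$ given $J=j$. This proves regularity for $j=n+1$. For $j\le n$, it follows from the law of $\hat z-z$ and Lemma 6(a,b).

**Distortion.** For $z\in\mathcal G(1)$ and $j\ge2$, Lemma 6(c) gives

$$
\Pr[J\ge j]\le\mathrm E\,e^{z^2/4-4(j-1)}\le\sqrt2\,e^{-4(j-1)}.
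$$

Every flag satisfies $D_j\le\tau_j^2$, and $16e^{-4}<0.294$. Therefore

$$
\mathrm E[D_J]\le\frac58D\Big(1+\sqrt2\sum_{i\ge1}(16e^{-4})^i\Big)\le D.
$$

**Number of messages.** Fix the public variables. For flag $j\le n$, the input lies in an interval of length $8\sqrt j$, and the grid spacing is at least $2\tau_j$. So $\hat z$ takes at most $4\sqrt j/\tau_j+2$ values. The message identifies the pair $(J,\hat z)$. By Cauchy–Schwarz, $\sum_{j\ge1}\sqrt j\,4^{1-j}\le(\frac43\cdot\frac{16}9)^{1/2}<1.54$. The number of messages is thus at most

$$
\sum_{j=1}^n\Big(\frac{4\sqrt j}{\tau_j}+2\Big)+1\le\frac8{\sqrt D}+2n+1.
$$

If $n=1$, then $2n+1\le3/\sqrt D$. If $n\ge2$, then $\tau_n^2<2$ gives $4^{n-1}<1.8/\sqrt D$, and so $2n+1\le\frac54\,4^{n-1}<3/\sqrt D$. ∎

### 4.6 Proof of Theorem 2

Fix a round whose quantizer has distortion at most $1-\alpha$, and let $F$ be the map $P_t\mapsto P_t^+$ in (2). By (8) and Step 3,

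$$
\mathrm E[S_t^+\mid\mathcal J_{t-1}]\preceq S_t-\alpha k_tk_t^\top=F(S_t). \tag{10}
$$

For $g\in\mathbb R^d$, define

$$
F_g(S)=(1-\alpha)S+\alpha\big[(I_d-gc_t^\top)S(I_d-gc_t^\top)^\top+\sigma_t^2gg^\top\big].
$$

This map is affine and order-preserving in $S$. With $s^2=c_t^\top Sc_t+\sigma_t^2$, completing the square gives

$$
F_g(S)-F(S)=\alpha s^2(g-Sc_t/s^2)(g-Sc_t/s^2)^\top\succeq0.
$$

Let $S\succ0$ be random with $\mathrm ES\preceq P$, and choose $g=Pc_t/(c_t^\top Pc_t+\sigma_t^2)$. Then

$$
\mathrm E\,F(S)\preceq F_g(\mathrm ES)\preceq F_g(P)=F(P). \tag{11}
$$

By (10), (11) and induction, $\mathrm ES_t^+\preceq P_t^+(\alpha)$ for all $t$. Theorem 1 then gives (3). It remains to apply Lemma 8, or Lemma 9 with $D=121/M^2$. ∎

### 4.7 Proof of Theorem 4

Let $Y$ have mean $0$ and variance $1$. Any estimate of $Y$ that takes only the values $\theta\pm\Delta$, with $\Delta\ge0$, has mean square error at least

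$$
\mathrm E(|Y-\theta|-\Delta)^2\ge\operatorname{Var}|Y-\theta|=1-\Gamma(\theta),\qquad \Gamma(\theta)=(\mathrm E|Y-\theta|)^2-\theta^2. \tag{12}
$$

For each $\theta$, equality is attainable. For a standard normal variable, the sign quantizer is the unique optimal two-level quantizer, and its error is $1-2/\pi$ (Kieffer, 1983).

Suppose (3) holds at $t=1$ with $\alpha=2/\pi$. Then, for almost every realization of the protocol's randomness, the first bit is equivalent to the sign of $x_1$. Condition on this randomness and on the first bit. Now $x_2$ has variance $P_2=a^2(1-2/\pi)+1$. After standardization and possibly a reflection, it is distributed as

$$
Y_\varepsilon=\varepsilon X+\sqrt{1-\varepsilon^2}\,V,\qquad \varepsilon^2=a^2(1-2/\pi)/P_2,
$$

where $X$ is a standardized half-normal variable and $V$ is an independent standard normal variable. Under this conditioning, $\hat x_2^+$ takes at most two values. By (12), it suffices to prove $\sup_\theta\Gamma_\varepsilon(\theta)<2/\pi$ for small $\varepsilon>0$, where $\Gamma_\varepsilon$ corresponds to $Y_\varepsilon$.

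Let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $X$. Here $\kappa_4=8(\pi-3)/(\pi-2)^2>0$. The characteristic function of $Y_\varepsilon$ is $e^{-\omega^2/2}\psi(\varepsilon\omega)$, where

$$
\psi(s)=e^{s^2/2}\,\mathrm E\,e^{isX}=1+\frac{\kappa_3(is)^3}6+\frac{\kappa_4s^4}{24}+O\big(|s|^5e^{s^2/2}\big).
$$

Put $g_\varepsilon(\theta)=\mathrm E|Y_\varepsilon-\theta|$, and let $\phi$ be the standard normal density. The identity $|y|=\frac1\pi\int_{\mathbb R}(1-\cos\omega y)\,\omega^{-2}d\omega$ gives, uniformly in $\theta$,

$$
g_\varepsilon(\theta)=g_0(\theta)+\frac{\kappa_3\varepsilon^3}{3}\theta\phi(\theta)+\frac{\kappa_4\varepsilon^4}{12}(\theta^2-1)\phi(\theta)+O(\varepsilon^5). \tag{13}
$$

We also have $0\le g_\varepsilon(\theta)-|\theta|\le2\,\mathrm EY_\varepsilon^4/|\theta|^3$. Hence $\Gamma_\varepsilon\le1/2$ outside a compact interval that does not depend on $\varepsilon$.

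The function $\Gamma_0$ has its unique maximum at $0$, and $\Gamma_0''(0)=4/\pi-2<0$. So $\Gamma_0(\theta)\le2/\pi-b_1\theta^2$ on that interval, for some $b_1>0$. Using (13) and $g_0(0)\phi(0)=1/\pi$, we obtain there

$$
\Gamma_\varepsilon(\theta)\le\frac2\pi-b_1\theta^2+b_2\varepsilon^3|\theta|-\frac{\kappa_4}{6\pi}\varepsilon^4+O(\varepsilon^5)
$$

for some constant $b_2$. The two terms involving $\theta$ sum to at most $b_2^2\varepsilon^6/(4b_1)$. Thus $\sup_\theta\Gamma_\varepsilon(\theta)<2/\pi$ for all small $\varepsilon>0$. ∎

### 4.8 Proof of Theorem 5

Completing the square in each step gives, for any protocol with finite second moments,

$$
\sum_{t=1}^T\mathrm E\big[\|x_t\|_Q^2+\|u_t\|_H^2\big]=T\gamma_0+\sum_{t=1}^T\mathrm E\|u_t+Lx_t\|_\Xi^2+\mathrm E\|x_1\|_\Lambda^2-\mathrm E\|x_{T+1}\|_\Lambda^2. \tag{14}
$$

Let $P$ be feasible in (6), and put $\Pi=APA^\top+W$. Choose an invertible matrix $C$, with rows $c_1^\top,\ldots,c_d^\top$, such that

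$$
C\Pi C^\top=I_d,\qquad CPC^\top=\operatorname{diag}(\lambda_1,\ldots,\lambda_d).
$$

Then $\lambda_i\in(0,1]$ and $\rho(P)=\frac12\sum_i\log_2(1/\lambda_i)$.

In each time step we run several rounds of Algorithm 1 on noiseless measurements $c_i^\top x_t$, with identity dynamics and no process noise between these rounds. Below, $S_t$ and $S_t^+$ denote the matrices before and after all rounds of step $t$. We use one property of the map $F$ for the measurement $c_i$: if $CSC^\top$ is diagonal, then $CF(S)C^\top$ is the same matrix with its $i$-th diagonal entry multiplied by $1-\alpha$. We give two schedules, each of which ensures, for all $\mu>0$,

$$
\mathrm ES_t\preceq\mu\Pi\ \Longrightarrow\ \mathrm ES_t^+\preceq\mu P. \tag{15}
$$

**First schedule.** For each $i$ with $\lambda_i<1$, measure $c_i^\top x_t$ once, and use Lemma 9 with $D=\lambda_i$. Repeated use of (10) and (11) gives (15). The rate is at most

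$$
\sum_{i=1}^d\log_2\frac{11}{\sqrt{\lambda_i}}\le\rho(P)+3.5\,d.
$$

**Second schedule.** Let $\zeta=\sum_i\ln(1/\lambda_i)$. If $\zeta=0$, no message is needed. Otherwise run $n=\lceil9\zeta\rceil$ one-bit rounds. In each of them, draw the index $i$ publicly and independently, with probability $p_i=\ln(1/\lambda_i)/\zeta$.

Theorem 1 and (10) hold conditionally on the indices, and the current matrix is independent of the current index. We may therefore apply (11) for each index and average. One round multiplies the $i$-th entry of the diagonal upper bound by $1-p_i/9$, for every $i$. Since $(1-p_i/9)^n\le e^{-p_i\zeta}=\lambda_i$, (15) follows. The rate is

$$
n\le18\ln2\cdot\rho(P)+1\le12.5\,\rho(P)+1.
$$

**The cost.** Since $W\succ0$, there is $\nu\in[0,1)$ with $\Pi-W\preceq\nu\Pi$. Choose $\epsilon\ge0$ with $S_1\preceq(1+\epsilon)\Pi$. By (15), Step 4 and induction,

$$
\mathrm ES_t\preceq(1+\nu^{t-1}\epsilon)\Pi,\qquad \mathrm ES_t^+\preceq(1+\nu^{t-1}\epsilon)P.
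$$

Take $u_t=-L\hat x_t^+$. Theorem 1 gives $\mathrm E\|u_t+Lx_t\|_\Xi^2\le(1+\nu^{t-1}\epsilon)\operatorname{tr}(\Theta P)$. By (14), the cost is at most $\gamma_0+\operatorname{tr}(\Theta P)\le\gamma$. Taking the infimum over $P$ proves the upper bound. ∎

## 5. Conclusions

We have shown that one bit per measurement supports a modified Riccati guarantee with a universal constant, and that the constant suggested by the Gaussian approximation is not achievable. The filter is an online Newton step whose curvature bound may be negative. Conditioning only on the flags keeps its error symmetric and strongly log-concave. The same construction brings fixed-length LQG control within a constant number of bits per dimension of the directed-information bound.

We have not determined the best constants. The supremum of the valid one-bit fractions lies between $1/9$ and $2/\pi$, and the gap of $3.5$ bits is larger than the gaps known for variable-length codes. Our analysis also requires that the measurement vectors do not depend on the estimates, since such dependence breaks the symmetry of the error. Removing this restriction would allow applications to adaptive control and to bandits with moving parameters.

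## Appendix A. Proof of Corollary 3

Let $\alpha=1/9$ and $\mu=(1-\ell)/(\alpha-\ell)\ge1$. The hypothesis implies $\alpha\mu(q_t+\sigma_t^2)\ge\mu q_t+\sigma_t^2$. With $P=P_t(1)$, it follows that

$$
F(\mu P)=\mu P-\frac{\alpha\mu^2Pc_tc_t^\top P}{\mu q_t+\sigma_t^2}\preceq\mu P_t^+(1).
$$

By (11), $F$ is order-preserving. Since also $W_t\preceq\mu W_t$, induction gives $P_t^+(\alpha)\preceq\mu P_t^+(1)$. Now apply Theorem 2. ∎

## Appendix B. The Lower Bound in Theorem 5

This bound is due to the work cited in Section 2.2. We include a proof for our protocol model.

Take a protocol with $M$ messages and cost at most $\gamma$. Let $\mathcal M_t$ be generated by the first $t$ messages and all randomness available to the controller. Write $\mathsf h$ for differential entropy in bits, and set

$$
V_t=\mathrm E\operatorname{Cov}(x_t\mid\mathcal M_t),\qquad h_t=\mathsf h(x_t\mid\mathcal M_{t-1}),\qquad h_t^+=\mathsf h(x_t\mid\mathcal M_t).
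$$

We have $h_t-h_t^+\le\log_2M$. These entropies are finite because $P_1,W\succ0$ and the states have finite second moments. In particular, $V_t\succ0$. The chain rule gives

$$
h_{t+1}-h_t^+=\mathsf h(w_t)-\mathsf h(x_t\mid x_{t+1},\mathcal M_t).
$$

Let $\tilde x_t=x_t-\mathrm E[x_t\mid\mathcal M_t]$. The best linear estimate of $\tilde x_t$ from $A\tilde x_t+w_t$ has error covariance $(V_t^{-1}+A^\top W^{-1}A)^{-1}$. The Gaussian maximum-entropy bound therefore gives

$$
h_{t+1}-h_t^+\ge\tfrac12\log_2\det W-\tfrac12\log_2\det\big[(V_t^{-1}+A^\top W^{-1}A)^{-1}\big]=\rho(V_t).
$$

This formula also shows that $\rho$ is convex, because the matrix in brackets is concave in $V_t$. With $\bar V_T=\frac1T\sum_{t\le T}V_t$, we get

$$
\rho(\bar V_T)\le\log_2M+\frac{h_{T+1}-h_1}{T}.
$$

From $V_{t+1}\preceq AV_tA^\top+W$, we also get $\bar V_T\preceq A\bar V_TA^\top+W+P_1/T$. Since $u_t$ is $\mathcal M_t$-measurable, $\mathrm E\|u_t+Lx_t\|_\Xi^2\ge\operatorname{tr}(\Theta V_t)$.

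The cost is finite and $Q\succ0$. So there is a subsequence along which $\mathrm E\|x_{T+1}\|_2^2$ is bounded and $\bar V_T$ converges to some $P$. Along it, $h_{T+1}$ is bounded above, and hence so is $\rho(\bar V_T)$. This forces $P\succ0$. Passing to the limit and using (14), we find that $P$ is feasible in (6) and $\rho(P)\le\log_2M$. ∎

## Appendix C. Prékopa's Theorem

**Theorem 10 (Prékopa, 1973).** *If $f:\mathbb R^n\times\mathbb R^k\to[0,\infty)$ is log-concave, then $x\mapsto\int_{\mathbb R^k}f(x,y)\,dy$ is log-concave.*

The theorem also covers integration against a possibly degenerate centered Gaussian law, since such a law is a linear image of a standard one.
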